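# The Exact Worst Case for Estimating the Mean of Independent Random Vectors of Bounded Diameter

Claude

*Autonomous unpublished manuscript*

**Abstract** − The largest probability with which an average of independent vectors in a Hilbert space can miss its expectation by a given amount is identified for large samples, at half-integer levels of deviation in the tail. It is a binomial tail with no extra factor. The vectors need not be identically distributed, and only the diameter of their ranges is used, so the bound is optimal for each bounded kernel separately. For vectors in a ball we also find the sharp threshold beyond which the bound holds. Consequences are drawn for higher order moments and for Robust Minimax Classification.

## 1 Introduction

Kernel methods routinely put the centre of mass of a sample in place of the mean of a distribution. Shawe-Taylor and Cristianini [12, Theorem 3] showed that for $\ell$ i.i.d. points in a ball of radius $R$ the error is at most $R(2+\sqrt{2\ln(1/\delta)})/\sqrt\ell$ with probability $1-\delta$, in any dimension. The aim of this paper is to replace that estimate by the true worst case, under weaker assumptions.

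Let $K_p$ be binomial with parameters $\ell$ and $p$. When $2t$ is a positive integer put
$$B_\ell(t)=\max\big\{P\{|K_p-\ell p|\ge t\}:\ p\in[0,1],\ \ell p+t\in\mathbb Z\big\}.$$
Our core result, Theorem 6, states that independent vectors whose ranges have diameter at most $D$ satisfy
$$P\Big\{\Big\|\sum_{i=1}^\ell (X_i-\mathbb EX_i)\Big\|\ge Dt\Big\}\le B_\ell(t)\tag{1}$$
for $2\sqrt\ell\le t\le(1-\eta)\ell$ and $\ell\ge\ell_0(\eta)$. Two-point distributions give equality. For ranges lying in balls of radius $D/2$, the constant $2$ can be lowered to any number above $0.6197\ldots$, and to no number below it. This covers every fixed $\delta\le0.215$.

Working with the diameter matters in practice. The Gaussian kernel has $D=\sqrt2R$, and even order moments behave similarly. In these cases any bound valid for all distributions in the ball loses a factor $\sqrt2$ at small $\delta$.

Earlier refinements leave a gap in either the radius or the probability. Tolstikhin *et al.* [14] have the bound of [12] with the additive constant $2$ replaced by $1$. For martingales with bounded increments, Pinelis [10] obtained Hoeffding's exponent in Hilbert space. Juškevičius and Šileikis [6] recently bounded the tail by $2e^3/9$ times a one-dimensional tail. On the line, Bentkus [3] proved binomial bounds up to constant factors, and Dzindzalieta *et al.* [4] found exact bounds for symmetric summands. Inequality (1) has constant one and assumes no symmetry.

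Section 2 proves (1). Section 3 derives optimal confidence radii for kernel means and moments, and Section 4 carries them over to the classifier of Lanckriet *et al.* [8]. Section 5 records what is left open.

## 2 Base Result

All vectors lie in a separable real Hilbert space. A *coin* of bias $q$ is a Bernoulli variable with mean $q$. We begin with the known results that will be needed.

**Theorem 1** *Let $W$ be a sum of independent centred vectors of norm at most $1$, and let $r,v>0$.*

*(i) (Pinelis [10, Theorem 3.4]) If $\mathbb E\|W\|^2\le v$, then $P\{\|W\|\ge r\}\le2(1+r/v)^{-r/2}$.*

*(ii) (Klein and Rio [7, Theorem 1.1]) If $2\mathbb E\|W\|+\sup_{\|e\|=1}\mathbb E\langle e,W\rangle^2\le v$, then*
$$P\{\|W\|\ge\mathbb E\|W\|+r\}\le(1+2\ln(1+r/v))^{-r/4}.$$

In (i) we have simplified the published bound using $(1+y)\ln(1+y)-y\ge\frac y2\ln(1+y)$.

**Theorem 2** *(Hoeffding [5]) Let $K$ be a sum of $\ell$ independent coins with $\mathbb EK=\ell q$. Then $P\{K\ge k\}\le P\{K_q\ge k\}$ for integers $k\ge\ell q+1$, and $P\{K\le k\}\le P\{K_q\le k\}$ for integers $k\le\ell q-1$.*

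Let $N,N_1,N_2,\dots$ be independent standard normal variables and let $\Psi(x)=P\{N^2\ge x\}$. Write $x_*=1.536\ldots$ for the positive root of $\Psi(x)=e^{-x}$, so that $\Psi(x_*)=0.2151\ldots$. A *form* is a variable $Q=a_0+\sum_{i\ge1}a_iN_i^2$ with $a_0\ge0$ and summable *weights* $a_1\ge a_2\ge\dots\ge0$.

**Theorem 3** *Let $Q$ be a form.*

*(i) (Székely and Bakirov [13]) If $\mathbb EQ\le1$ and $x>x_*$, then $P\{Q\ge x\}\le\Psi(x)$.*

*(ii) (Bakirov [2], see also [11]) Let $Q'$ be a finite form without constant term. Suppose that $\mathbb EQ\le\mathbb EQ'$ and that each partial sum of the weights of $Q$ is at most the corresponding sum for $Q'$. Then $P\{Q\ge x\}\le P\{Q'\ge x\}$ for $x>2\mathbb EQ'$.*

The published statements concern finite forms with equal means and no constant term. To obtain those above, truncate $Q$, make up the mean with a multiple of $\chi_n^2/n$, and pass to the limit.

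We also use two standard facts about a sum of independent real variables, each with range of length at most $1$, whose total variance is $\sigma^2$.

* **(F1)** Every unit interval has probability $O(1/\sigma)$, by the Berry–Esseen theorem.
* **(F2)** If the summands are coins, the mass function is unimodal. For $k=0,1,2$, its $k$th difference equals the $k$th derivative of the matching normal density up to a uniform $o(\sigma^{-k-1})$. This follows by Fourier inversion, since the characteristic function has modulus at most $\exp(-2\sigma^2\sin^2(\omega/2))$.

Our first lemma identifies the extremal Gaussian limit. Part (a) adds uniqueness to Theorem 3(i), using the differentiation technique of [13].

**Lemma 4** *A form with $P\{Q\ge x\}\ge\Psi(x)$ equals $N_1^2$ in each of the following cases:*

*(a) $x>x_*$ and $\mathbb EQ\le1$;*

*(b) $x\ge16$, $\mathbb EQ\le\min(2,4-3a_1)$, and $a_1+\dots+a_k\le2k/(k+1)$ for all $k$.*

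**Proof.** (a) Theorem 3(i) and scaling force $\mathbb EQ=1$ and $P\{Q\ge x\}=\Psi(x)$. Suppose that $Q$ has weights $0<a<b$. Let $T(r,s)$ be its tail at $x$ when they are changed to $a+r$ and $b+s$. Near the origin $T(r,s)\le\Psi(x/(1+r+s))$, with equality at the origin.

Let $f_a$ be the density of $Q+a\chi_2^2$, let $f_{ab}$ be the density after adding a further independent $b\chi^2_2$, and so on. At the origin $T_r=f_a(x)$, $T_s=f_b(x)$ and $T_{rr}=-3f_{aa}'(x)$. Comparing with the derivatives of the majorant gives
$$f_a(x)=f_b(x)>0,\qquad f_{aa}'(x)\ge f'_{\chi_5^2}(x).\tag{2}$$
Since $f_a=f_{ab}+2bf_{ab}'$ and $f_b=f_{ab}+2af_{ab}'$, we get $f_{ab}'(x)=0$.

The density $f_a$ is absolutely continuous. It is unimodal because its law is self-decomposable [16]. Let $m$ be a mode. For $s=a,b$,
$$2s\,e^{y/2s}f_{as}'(y)=\int_0^yf_a'(z)e^{z/2s}\,dz.$$
For $s=b$ the integral increases up to $m$, then decreases, and vanishes at $x$. Hence $x>m$, and $x$ is a mode of $f_{ab}$. Changing $s$ to $a$ multiplies the integrand by a strictly increasing positive function, so $f_{aa}'(x)<0$.

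The density $f$ of a form satisfies $yf(y)=a_0f(y)+\sum_ia_if_{a_i}(y)$. Convolution cannot increase a maximum, so a mode is at most the mean. Applied to $f_{ab}$, this gives $x\le1+2a+2b\le3$. But then $f'_{\chi_5^2}(x)\ge0$, contradicting (2).

Thus $Q=a_0+(1-a_0)\chi_k^2/k$ for some $k$, with $a_0<1$. If $a_0>0$, then $(x-a_0)/(1-a_0)>x$, which Theorem 3(i) rules out. For $k\ge2$, the function $\Psi(y)-P\{\chi_k^2/k\ge y\}$ vanishes at $0$ and $\infty$, and its derivative has successive signs $-,+,-$. It is therefore negative up to a single zero and positive afterwards. By Theorem 3(i) that zero is at most $x_*$. Hence $k=1$.

(b) The function $\Psi$ is log-convex on $[0,\infty)$, with $\Psi(0)=1$ and $\Psi(16)>e^{-0.61\cdot16}$. Hence $\Psi(y-z)\le e^{0.61z}\Psi(y)$ for $y\ge16$ and $z\ge0$. Also $\Psi(y+z)\le e^{-z/2}\Psi(y)$. For $b\ge0$ and $V\ge0$ independent of $N$, it follows that
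$$P\{(N^2+V)/(1+b)\ge x\}\le\Psi(x)\,e^{-8b}\,\mathbb Ee^{0.61V}.\tag{3}$$

If $6/7\le a_1<1$, write $Q$ in this way with $a_1=1/(1+b)$. Then $0<b\le1/6$ and $\mathbb EV\le4b$, so
$$\mathbb Ee^{0.61V}\le(1-4.88b)^{-1/2}<e^{8b}.$$
The last step holds by convexity, since $e^{-16/6}<1-4.88/6$.

If $a_1<6/7$, Theorem 3(ii) lets us replace $Q$ by the form with weights $(\frac67,\frac{10}{21},\frac16,\frac16,\frac16,\frac16)$. The factor multiplying $\Psi(x)$ in (3) is then
$$e^{-4/3}\big(1-1.22\cdot\tfrac59\big)^{-1/2}\big(1-1.22\cdot\tfrac7{36}\big)^{-2}<0.81.$$
Both cases contradict the hypothesis. So $a_1=1$, and $\mathbb EQ\le1$ gives $Q=N_1^2$. ■

The next lemma shows that variance orthogonal to a direction must be paid for by variance along it.

**Lemma 5** *Let the range of $X$ have diameter at most $1$. For a unit vector $e$ write $X-\mathbb EX=\xi e+Y$ with $Y\perp e$. Choose $q$ so that $w=\xi+q\in[0,1]$, and put*
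$$g=\mathbb Ew(1-w)=q(1-q)-\mathbb E\xi^2,\qquad\bar q=\max(q,1-q).$$
*Then $(1-\bar q)\mathbb E\|Y\|^2\le(1+\bar q)g$ and $\mathbb E\|Y\|^2\le1-4\mathbb E\xi^2$. If the range lies in a ball of radius $1/2$, then $q$ can be chosen so that $\mathbb E\|Y\|^2\le g$.*

**Proof.** The total variance $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$ is at most $1/2$, which settles the case $\bar q=1$. Otherwise let $U,V$ be independent, with the law of $X$ reweighted by $w/q$ and $(1-w)/(1-q)$ respectively. Put $\Delta=\|\mathbb EU-\mathbb EV\|$. Projection on $e$ gives $\Delta\ge\rho$, where $\rho=\mathbb E\xi^2/(q(1-q))\le1$. Moreover $\operatorname{Var}U+\operatorname{Var}V+\Delta^2=\mathbb E\|U-V\|^2\le1$. Hence
$$\operatorname{Var}X=q\operatorname{Var}U+(1-q)\operatorname{Var}V+q(1-q)\Delta^2\le\bar q-\bar q^2\rho^2.$$
Subtracting $\mathbb E\xi^2$ gives $\mathbb E\|Y\|^2\le\bar q(1-\rho)(1+\bar q\rho)$, and the first claim follows. It implies the second when $\bar q\le3/5$. For larger $\bar q$,
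$$\operatorname{Var}X+3\mathbb E\xi^2\le\bar q-(\bar q\rho)^2+3(1-\bar q)\bar q\rho\le\bar q+\tfrac94(1-\bar q)^2\le1.$$
For a ball with centre $z$, take $w=\frac12+\langle e,X-z\rangle$. The part of $X-z$ orthogonal to $e$ then has squared norm at most $w(1-w)$. ■

We now turn to the main argument. It shows that a configuration doing as badly as the binomial must be close to a family of coins, and that any remaining departure from coins lowers the probability.

Scale so that $D=1$, fix $\eta>0$, and put $Z=\sum_i(X_i-\mathbb EX_i)$. Consider a sequence of problems with $\ell\to\infty$, $2t\in\mathbb Z$ and $t\le(1-\eta)\ell$. Suppose either that $t\ge2\sqrt\ell$ throughout, or that the ranges lie in balls of radius $1/2$ and $t\ge(\frac12\sqrt{x_*}+\eta)\sqrt\ell$ throughout. Assume that
$$\pi:=P\{\|Z\|\ge t\}\ \ge\ B:=B_\ell(t).$$
We shall show that along a subsequence $\pi=B$ and the $X_i$ are translates of coins times a common unit vector.

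Put $\varepsilon=t/\ell$ and $u=2t/\sqrt\ell$. We may assume that $\varepsilon$ converges, and that $u$ either converges (the *central case*) or tends to infinity (the *tail case*). The letters $c,C$ denote positive constants independent of $\ell$, and all estimates are for large $\ell$.

A centred coin of bias $q$ has Laplace transform $m_q(h)=(1-q+qe^h)e^{-hq}$. For $h>0$ this is largest at $p=1/h-1/(e^h-1)<1/2$, where $1-p+pe^h=(e^h-1)/h$. This is the optimal form of Hoeffding's lemma, see [1]. Choose $h$ so that the tilted bias $pe^h/(1-p+pe^h)$ equals $p+\varepsilon$. Then $h\asymp\varepsilon$, both biases stay away from $0$ and $1$, and $p\to1/2$ exactly when $\varepsilon\to0$. In the notation of Lemma 5,
$$\mathbb Ee^{h\xi}\le m_q(h)e^{-ch^2g},\qquad m_q(h)\le m_p(h)e^{-ch^2(q-p)^2}.\tag{4}$$
The first inequality compares the exponential with its chord. The second follows from $\partial_q^2\ln m_q(h)\le-ch^2$.

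Put $\Theta=m_p(h)^\ell e^{-ht}$. Take a bias within $1/\ell$ of $p$ that is admissible in the definition of $B$, and tilt the binomial by $h$. Its mean is then within $O(1)$ of the upper threshold. By (F2), each of the first $\lceil1/h\rceil$ integers from that threshold has tilted mass at least $c/\sqrt\ell$. Hence
$$B\ge c\,\Theta/(h\sqrt\ell)\ge c\,\Theta/u\ge e^{-Cu^2}.\tag{5}$$

**A common direction.** Let $e$ be a top unit eigenvector of the covariance $\Sigma$ of $Z$. Define $\xi_i,Y_i,q_i,g_i$ by Lemma 5, with the special choice of $q_i$ in the case of balls. The vectors $\omega_i=\mathbb E\xi_iY_i$ sum to zero. We claim that, for a suitable sign of $e$,
$$\sum_i\big(g_i+(q_i-p)^2\big)=o(\ell).\tag{6}$$

In the central case, apply Lindeberg's replacement to $F(\|\cdot\|^2)$, where $F$ is smooth and constant outside a compact set. This replaces $2Z/\sqrt\ell$ by a Gaussian vector with error $O(\ell^{-1/2})$. Pass to a subsequence along which the trace and each eigenvalue of $4\Sigma/\ell$ converge. The squares of the eigenvalues after the $k$th sum to $O(1/k)$, so $4\|Z\|^2/\ell$ converges in law to a form $Q$.

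With $x=\lim u^2$ we have $P\{Q\ge x\}\ge\liminf B\ge\Psi(x)$. For balls, Lemma 4(a) applies. Otherwise Lemma 4(b) applies. Indeed $\mathbb EQ\le\min(2,4-3a_1)$ by Lemma 5 and its proof, while by Jung's theorem a $k$-dimensional projection of $X_i$ has total variance at most $k/(2k+2)$, as in [9]. Thus $\sum\mathbb E\xi_i^2=\ell/4-o(\ell)$, which is (6).

In the tail case, fix a small $\alpha>0$ and let $\Pi$ project onto the top $k$ eigenvectors of $\Sigma$. Apply Theorem 1(ii) to $Z-\Pi Z$ with $v=2\ell/k$ and $r=\alpha t/2$. By concavity of the iterated logarithm,
$$P\{\|Z-\Pi Z\|\ge\alpha t\}\le\big(1+2\ln(1+\alpha k/4)\big)^{-\alpha u^2/32}.$$
By (5) this is at most $B/2$ for a large fixed $k$. A finite net in the range of $\Pi$ then supplies a unit vector $e_0$ with $P\{\langle e_0,Z\rangle\ge(1-2\alpha)t\}\ge c_\alpha B$. Chernoff's bound with (4) and (5) shows that the sum in (6), formed with $e_0$, is at most $C\alpha\ell+o(\ell)$. Letting $\alpha\to0$ slowly gives (6) for $e_0$.

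Lemma 5 now gives $\|\Sigma/\ell-p(1-p)e_0\otimes e_0\|\to0$, so we may take $e-e_0\to0$. Statement (6) says exactly that all but $o(\ell)$ of the $\xi_i$ are within $o(1)$ in law of a centred coin of bias $p$. It therefore passes from $e_0$ to $e$.

**The comparison coins.** Call $i$ *regular* if $|q_i-p|\le p/2$. For regular $i$, let $\zeta_i$ be a centred coin of bias $q_i$ and put $\gamma_i=g_i$. For other $i$, let $\zeta_i$ be a centred coin of bias $p$ and put $\gamma_i=1$. These coins are independent of each other and of the sample. Order the indices so that $\gamma_1\le\dots\le\gamma_\ell$, and put $\lambda=\sum\gamma_i$. Then $\lambda=o(\ell)$ by (6), and
$$\mathbb E\|Y_i\|^2\le C\gamma_i,\qquad\mathbb Ee^{h\xi_i}\le e^{-ch^2\gamma_i}\mathbb Ee^{h\zeta_i}.\tag{7}$$
For Lipschitz $F$ we also have
$$|\mathbb EF(\xi_i)-\mathbb EF(\zeta_i)|\le2\gamma_i\operatorname{osc}_{[-1,1]}F'.\tag{8}$$
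This holds because both variables are centred and can be coupled with $\mathbb E|\xi_i-\zeta_i|\le2\gamma_i$. For regular $i$ the coupling is randomised rounding.

Write $A=\sum\xi_i$, $Y=\sum Y_i$ and $A^\circ=\sum\zeta_i=K-\ell q$, where $K$ is a sum of coins and $q-p\to0$. Let $\ell q+t=j+\theta$ with $j\in\mathbb Z$ and $0\le\theta<1$, and put $d=\min(\theta,1-\theta)$. The biases $q'=q-\theta/\ell$ and $q''=q'+1/\ell$ are admissible in the definition of $B$. Therefore
$$\begin{aligned}\beta_+&=(1-\theta)P\{K_{q'}\ge j\}+\theta P\{K_{q''}\ge j+1\},\\ \beta_-&=(1-\theta)P\{K_{q'}\le j-2t\}+\theta P\{K_{q''}\le j+1-2t\}\end{aligned}$$
satisfy $\beta_++\beta_-\le B$. We compare them with $\pi_\pm=P\{\|Z\|\ge t,\ \pm A\ge0\}$, whose sum is at least $\pi$.

**Removing the orthogonal part.** A *ramp* is a nondecreasing function $H$ with Lipschitz constant $O(1)$, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. We claim that every ramp satisfies
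$$\begin{aligned}\pi_+&\le\mathbb EH(A-t)+CBe^{-c\varepsilon^2\lambda}\big(e^{C\lambda/\ell+o(\varepsilon^2\lambda)}-1\big),\\ \mathbb EH(A-t)&\le CBe^{-c\varepsilon^2\lambda}.\end{aligned}\tag{9}$$

The event defining $\pi_+$ implies $A+\psi\ge t$, where $\psi=\|Y\|^2/t$. Hence
$$\pi_+-\mathbb EH(A-t)\le\int_0^\infty\mathbb E[H'(A+z-t);\ \psi>z]\,dz.$$
Split the indices into two sets $J$, each of size at least $\ell/3$, with $\|\sum_J\omega_i\|^2\le C\lambda$. A random split does this with positive probability, because $\sum\omega_i=0$. If $\psi>z$, then $4\|Y_J\|^2/t>z$ for one of the two sets, where $Y_J=\sum_JY_i$.

Let $\tilde{\mathbb E}$ denote expectation after tilting by $e^{hA}$. Tilting preserves independence and changes each variance by a bounded factor. Condition on the summands in $J$ and apply (F1) to the others. By (5) and (7), the integral is at most
$$\frac{C\Theta e^{-c\varepsilon^2\lambda}}{\sqrt\ell}\sum_J\int_0^\infty e^{hz}\tilde P\{4\|Y_J\|^2>tz\}\,dz\le CBe^{-c\varepsilon^2\lambda}\sum_J\big(\tilde{\mathbb E}e^{C\|Y_J\|^2/\ell}-1\big).$$
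The same calculation over $z<0$, without $\psi$, proves the second line of (9).

To bound the tilted mean of $Y_i$, replace $e^{h\xi_i}$ by its chord. The error is $O(h^2w_i(1-w_i))$, where $w_i=\xi_i+q_i$. The slope of the chord divided by $\mathbb Ee^{h\xi_i}$ is $h(1+O(|q_i-p|+g_i))$. Hence
$$\|\tilde{\mathbb E}Y_i-h\omega_i\|\le Ch\sqrt{\gamma_i}\,(|q_i-p|+\sqrt{g_i}).$$
Cauchy–Schwarz and (6) give $\|\tilde{\mathbb E}Y_J\|^2/\ell=o(\varepsilon^2\lambda)$.

The centred part $W=Y_J-\tilde{\mathbb E}Y_J$ has $\|W\|\le\ell$ and $\tilde{\mathbb E}\|W\|^2\le C\lambda$. Theorem 1(i) and concavity of the logarithm give $\tilde P\{\|W\|^2\ge y\ell\}\le2(C\lambda/\ell)^{y/2}$. Using this for $y\ge2$ and the second moment for $y<2$, we get $\tilde{\mathbb E}e^{C\|W\|^2/\ell}=1+O(\lambda/\ell)$. This proves (9).

**Ramps applied to coins.** Let $G(k)=P\{K_q\ge k\}$, $b(k)=P\{K_q=k\}$ and $\hat G=G(j)^{1-\theta}G(j+1)^\theta$. This is the log-linear interpolation used in [3]. By Theorem 2, every ramp satisfies
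$$\mathbb EH(A^\circ-t)\le G(j+1)+H(-\theta)b(j).$$

The function $F_k(r)=\ln P\{K_r\ge k\}$ has derivative $(\mathbb E[K_r\mid K_r\ge k]-\ell r)/(r(1-r))$. The conditional mean increases with both $k$ and $r$. So $F_{j+1}'\ge F_j'$, and $F_k''\ge-C\ell$ near $q$. Taylor's formula at $q$ and the inequality of arithmetic and geometric means yield
$$\ln\beta_+\ge(1-\theta)F_j(q')+\theta F_{j+1}(q'')\ge\ln\hat G-Cd/\ell.$$

Let $H_s$ be the ramp equal to $(e^{s(y+1)}-1)/(e^s-1)$ on $[-1,0]$. With $e^{h'}=G(j)/G(j+1)$ we have $\hat G=G(j+1)+H_{h'}(-\theta)b(j)$. The ratio $b(k+1)/b(k)$ decreases in $k$, and equals $e^{-(1+o(1))h}$ when $k-j=o(t)$. Thus $h'$ is bounded and $b(j)\ge c\varepsilon G(j)$.

For a large constant $C_0$, the steep ramp $H_\star(y)=\min(1,(1+C_0y)_+)$ has $H_\star(-\theta)\le H_{h'}(-\theta)-cd$. Since $1/\ell=o(\varepsilon)$, we obtain
$$\mathbb EH_\star(A^\circ-t)\le(1-c\varepsilon d)\beta_+.\tag{10}$$

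In the tail case $1/h=o(t)$, so summing the masses $b(k)$ gives $h'=(1+o(1))h$. Also $|\partial_sH_s(-\theta)|\le Cd$ and $1/\ell=o(\varepsilon^2)$. Hence in that case
$$\mathbb EH_h(A^\circ-t)\le(1+o(\varepsilon^2d))\beta_+.\tag{11}$$

**A first replacement.** Put $W_i=\sum_{k<i}\zeta_k+\sum_{k>i}\xi_k$, and for a ramp $H$ let $\Phi_i(y)=\mathbb EH(W_i+y-t)$. Tilting and (F1) give $|\Phi_i'|\le C\Theta/\sqrt\ell\le C\varepsilon B$ on $[-1,1]$. Take $H=H_\star$ and replace the $\xi_i$ by the $\zeta_i$ in turn. By (8), (9) and (10),
$$\pi_+\le(1-c\varepsilon d)\beta_++C\varepsilon\lambda B.\tag{12}$$

Now consider the lower side. If $\varepsilon\to0$, then $p\to1/2$, and (6)–(8) remain true for $-\xi_i$ and $-\zeta_i$. Because $2t$ is an integer, this reflection exchanges $\beta_+$ and $\beta_-$ and preserves $d$. Every estimate for $\pi_+$, above or below, then holds for $\pi_-$ with $\beta_-$.

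If $\lim\varepsilon>0$, the lower side is negligible:
$$\beta_-\le e^{-c\ell}B,\qquad\pi_-\le\beta_-+(\lambda+d)e^{-c\ell}B.\tag{13}$$
Indeed most reflected biases $1-q_i$ stay away from $p$. By (4), the Chernoff factors for the lower side are therefore at most $e^{-c\ell}\Theta$. Repeat the proof of (9) with the crude bound $\|\tilde{\mathbb E}Y_i\|\le C\sqrt{\gamma_i}$. Removing $Y$ then costs at most $e^{-c\ell}(e^{C\lambda}-1)B$, where $\lambda=o(\ell)$. The replacements cost at most $\lambda e^{-c\ell}B$. By Theorem 2, what remains is at most
$$H(\theta-1)P\{K_q\le j+1-2t\}+(1-H(\theta-1))P\{K_q\le j-2t\}.$$
Regard this and $\beta_-$ as functions of $\theta\in[0,1]$, with $j$ fixed and $q=q'+\theta/\ell$. They agree at both ends and have Lipschitz constants at most $e^{-c\ell}B$. This proves (13).

Adding the two sides gives $B\le\pi\le(1-c\varepsilon d+C\varepsilon\lambda)B$. Therefore
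$$d\le C\lambda.\tag{14}$$
If $\lambda=0$ along a subsequence, then $\pi=B$, each $Y_i$ vanishes and each $\xi_i$ is a centred coin, as required. It remains to assume $\lambda>0$ and reach the contradiction $\pi<B$.

**The tail case.** By (9) and its counterpart for the lower side, $\pi\ge B$ forces $\varepsilon^2\lambda=O(1)$. The error term in (9) is then $o(\varepsilon^2\lambda)B$. Take $H=H_h$. Tilting $W_i$ by $h$ gives
$$\Phi_i'(y)=\Theta_ie^{hy}\nu_i(y),\qquad\nu_i(y)=\tilde P\{W_i+y-t\in(-1,0]\},$$
with $0<\Theta_i\le C\Theta$.

The coins already inserted make $\nu_i$ nearly constant. Separate from $W_i$ the first $\lfloor(i-1)/2\rfloor$ of them. The probability that their sum lies in a sliding half-open unit interval is a unimodal step function, of total variation at most $C/\sqrt i$. Applying (F1) to the other summands gives
$$|\nu_i(y)-\nu_i(0)|\le C(1+|y|)/\sqrt{i\ell}.$$
Integrating from $-\infty$, we find $\Phi_i(y)=s_ie^{hy}+r_i(y)$ with $s_i\ge0$ and
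$$|r_i'|+h^2|r_i|\le C\Theta/\sqrt{i\ell}\quad\text{on }[-1,1].$$

Let $T_i$ be the expectation after $i$ replacements, so that $T_{i-1}=\mathbb E\Phi_i(\xi_i)$ and $T_i=\mathbb E\Phi_i(\zeta_i)$. By (7) and (8),
$$T_i-T_{i-1}\ge ch^2\gamma_iT_{i-1}-C\gamma_i\Theta/\sqrt{i\ell}.$$
Since the $\gamma_i$ increase, Chebyshev's sum inequality gives $\sum\gamma_i/\sqrt i\le2\lambda/\sqrt\ell$. The error terms therefore total at most $C\Theta\lambda/\ell\le C\varepsilon^2\lambda B/u$, which is $o(\varepsilon^2\lambda)B$. In particular $T_i\ge T_0-o(B)$ for all $i$, and summing again gives $T_\ell\ge(1+c\varepsilon^2\lambda)T_0-o(\varepsilon^2\lambda)B$. With (9), (11) and (14),
$$\pi_+\le\frac{\beta_+}{1+c\varepsilon^2\lambda}+o(\varepsilon^2\lambda)B.$$
The lower side obeys the same bound, by reflection or by (13). Adding the two gives $\pi<B$.

**The central case.** Here the gain from $Y$ and the loss of variance along $e$ have the same order, so we need their constants. Put $\gamma=\lambda/\ell$, $v_i=\mathbb E\zeta_i^2-\mathbb E\xi_i^2$ and $V=\sum v_i$. For regular $i$ we have $v_i=g_i$ and $\bar q_i\le\frac34+o(1)$. For other $i$ we have $v_i=\frac14-\mathbb E\xi_i^2+o(1)\ge\frac1{17}$. Thus $v_i\asymp\gamma_i$, and Lemma 5 gives
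$$\mathbb E\|Y_i\|^2\le(M+o(1))v_i,$$
with $M=1$ for balls and $M=7$ in general. In either case $\lim u^2>M$. Let $f$ be the standard normal density at $\lim u$.

We replace the ramp by the function $H$ that is $0$ below $-1$, is $1$ above $1$, and satisfies
$$H(y)=\tfrac12(y+1)(y+2)\ \text{ on }[-1,0],\qquad H(y)=1+\tfrac12y(1-y)\ \text{ on }[0,1].$$
Like Beurling's majorant [15], it dominates the indicator of $[0,\infty)$ and agrees with it on the integers. It satisfies $\sum_kH'(y+k)=1$ almost everywhere. Its second derivative consists of the density $\mathbf 1_{(-1,0)}-\mathbf 1_{(0,1)}$ and masses $\frac12,-1,\frac12$ at $-1,0,1$.

Fix a small $\alpha>0$. Constants are independent of $\alpha$ unless marked, and $o(\cdot)$ refers to fixed $\alpha$. Indices $i\le\alpha\ell$ have $\gamma_i\le2\gamma\to0$, so they are regular and have $\mathbb E\xi_i^2\ge c$. Let $Y'$ be the sum of their $Y_i$, and let $Y''=Y-Y'$.

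Each of $\|Y\|$ and $\|Y''\|$ has fourth moment $O(\lambda^2+\lambda)$. Hence $\|Y\|\le\alpha t$ outside an event of probability $o(\gamma)$. When this bound holds, the event defining $\pi_+$ implies
$$t-A\le\frac{\|Y\|^2}{(2-\alpha)t}\le\psi'+\psi'',\qquad\psi'=\frac{2\|Y'\|^2}{\alpha^{1/4}t},\qquad\psi''=\frac{(1+\alpha^{1/4})\|Y''\|^2}{(2-\alpha)t}.$$
So $\pi_+\le\mathbb EH(A+\psi'+\psi''-t)+o(\gamma)$. We simplify this expectation in four stages.

First remove $\psi'$. Split the first $\alpha\ell$ indices into halves and argue as for (9), without tilting. Each half gives the bound $C/\sqrt{\alpha\ell}$ in (F1) and is independent of $\psi''$. The cost is at most $C\alpha^{-1/4}\alpha\lambda/(t\sqrt{\alpha\ell})=O(\alpha^{1/4}\gamma)$.

Second, replace $\xi_i$ by $\zeta_i$ for $i\le m=\lfloor\alpha^2\ell\rfloor$. The measure $H''$ is the difference of a finite signed measure and its unit translate. Averaging $H'$ over $i-1$ coins therefore leaves a function of total variation at most $C/\sqrt i$. Apply (F1) to the indices in $(m,\alpha\ell]$, and then (8). The cost is at most $\sum_{i\le m}C\gamma/\sqrt{i\alpha\ell}=O(\sqrt\alpha\,\gamma)$.

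We are left with $\mathbb E\Phi(A'+\psi'')$, where $A'=\sum_{i>m}\xi_i$ and $\Phi(y)=\mathbb EH(\sum_{i\le m}\zeta_i+y-t)$. Let $\sigma^2\asymp\alpha^2\ell$ be the variance of these $m$ coins, and let $\Gamma(y)=P\{\sigma N+y\ge t\}$. By (F2) and the form of $H''$, uniformly in $y$ and $|z|\le1$,
$$\Phi'(y)=\Gamma'(y)+o(\ell^{-1/2}),\qquad\Phi'(y+z)-\Phi'(y)=z\Gamma''(y)+o(\ell^{-1}).\tag{15}$$
Also $\Gamma^{(k)}=O_\alpha(\ell^{-k/2})$. Let $W$ be $A'$ with any of its terms replaced by the corresponding $\zeta_i$ and at most one omitted. Then $\sigma^2+\operatorname{Var}W\sim\ell/4$, so the central limit theorem gives, uniformly in $W$,
$$\mathbb E\Gamma'(W)=\frac{2f+o(1)}{\sqrt\ell},\qquad\mathbb E\Gamma''(W)=\frac{4uf+o(1)}\ell,\qquad\mathbb E\Gamma'''(W)=O(\ell^{-3/2}).$$

Third, remove $\psi''$. By (15) and the fourth moment bound, the cost is $\mathbb E[\psi''\Gamma'(A')]+o(\gamma)$. Expand $\mathbb E[\|Y''\|^2\Gamma'(A')]$. A diagonal term equals $\mathbb E\|Y_i\|^2(2f+o(1))/\sqrt\ell$. For $i\ne k$ the vectors $Y_i,Y_k$ are centred, so we may replace $\Gamma'$ by its mixed difference in $\xi_i$ and $\xi_k$. This gives
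$$\mathbb E[\langle Y_i,Y_k\rangle\Gamma'(A')]=\langle\omega_i,\omega_k\rangle\,\mathbb E\Gamma'''(A')+O_\alpha(\ell^{-2}\sqrt{\gamma_i\gamma_k}).$$
Now $\|\sum_{i>\alpha\ell}\omega_i\|^2=\|\sum_{i\le\alpha\ell}\omega_i\|^2\le C\alpha^2\ell\lambda$, and $\sum\|\omega_i\|^2\le C\lambda$. The off-diagonal terms therefore total $O(\alpha^2\lambda/\sqrt\ell)$. The cost of this stage is at most $2fMV/(u\ell)+O(\alpha^{1/4}\gamma)$.

Fourth, replace the remaining $\xi_i$. By (15), and (8) applied after subtracting the quadratic term, each replacement *increases* the expectation by $2ufv_i/\ell+o(\gamma_i/\ell)$.

Collecting the four stages and fixing $\alpha$ small enough, we have
$$\pi_+\le\mathbb EH(A^\circ-t)-2f\Big(u-\frac Mu\Big)\frac V\ell+O(\alpha^{1/4}\gamma)\le\mathbb EH(A^\circ-t)-c\gamma.\tag{16}$$

The definition of $H$ and (F2) give
$$\mathbb EH(A^\circ-t)=(1-\theta)P\{K\ge j\}+\theta P\{K\ge j+1\}-\theta(1-\theta)\frac{2uf+o(1)}\ell.$$
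To compare this with $\beta_+$, let $G_k(r)=P\{K_r\ge k\}$. Then $G_k'(r)$ is $\ell$ times the probability of $k-1$ successes in $\ell-1$ trials. By (F2), $G_{j+1}'(q)-G_j'(q)=-4uf+o(1)$, and $G_k''=\ell(4uf+o(1))$ on $[q',q'']$ for $k=j,j+1$. Taylor's formula at $q$ yields
$$\beta_+=(1-\theta)G(j)+\theta G(j+1)-\theta(1-\theta)\frac{2uf+o(1)}\ell.$$
By Theorem 2, $\mathbb EH(A^\circ-t)\le\beta_++o(d/\ell)$, and by (14) this error is $o(\gamma)$. So (16) gives $\pi_+<\beta_+$, and reflection gives $\pi_-<\beta_-$. Again $\pi<B$.

Counterexamples to the following theorem with arbitrarily large $\ell$ would form a sequence of the kind just analysed. It is therefore proved.

**Theorem 6** *For every $\eta>0$ there is an $\ell_0$, depending only on $\eta$, with the following property. Let $\ell\ge\ell_0$, and let $X_1,\dots,X_\ell$ be independent random vectors in a separable Hilbert space, each with range of diameter at most $D>0$. Let $2t$ be an integer with $t\le(1-\eta)\ell$, and suppose that either*

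*(a) $t\ge2\sqrt\ell$, or*

*(b) each range lies in a ball of radius $D/2$ and $t\ge(\frac12\sqrt{x_*}+\eta)\sqrt\ell$.*

*Then*
$$P\Big\{\Big\|\frac1\ell\sum_{i=1}^\ell(X_i-\mathbb EX_i)\Big\|\ge\frac{Dt}\ell\Big\}\le B_\ell(t).$$
*Equality holds for suitable i.i.d. two-valued vectors. It can hold only if all the $X_i$ are two-valued with a common difference vector of length $D$.*

The constant $\frac12\sqrt{x_*}=0.6197\ldots$ in (b) is the best possible. If $4t^2/\ell\to x$, the central limit theorem gives $B_\ell(t)\to\Psi(x)$. For the uniform distribution on a circle of diameter $D$, the left side tends to $e^{-x}$, which exceeds $\Psi(x)$ for $0<x<x_*$.

Case (a) does need a larger constant than case (b). For the uniform distribution on the vertices of an equilateral triangle and $t\sim\sqrt\ell$, the left side tends to $e^{-3}>\Psi(4)$.

## 3 First Applications

Let $\phi$ be the feature map of a kernel $\kappa$ with $\kappa(\mathbf x,\mathbf x)\le R^2$, and let $\bar\phi_S$ be the centre of mass of an i.i.d. sample $S$ of size $\ell$. The diameter of the feature set is given by
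$$D^2=\sup_{\mathbf x,\mathbf z}\big(\kappa(\mathbf x,\mathbf x)+\kappa(\mathbf z,\mathbf z)-2\kappa(\mathbf x,\mathbf z)\big).$$
Let $r_\kappa(\ell,\delta)$ be the least $r$ such that $P\{\|\bar\phi_S-\mathbb E\phi(\mathbf x)\|>r\}\le\delta$ for every input distribution. Let $t_\delta$ be the least positive multiple of $1/2$ with $B_\ell(t_\delta)\le\delta$.

**Corollary 7** *Fix $L>0$. For all $\ell$ beyond a bound depending only on $L$, every bounded kernel satisfies*
$$\frac{D(t_\delta-\frac12)}\ell\le r_\kappa(\ell,\delta)\le\frac{Dt_\delta}\ell\qquad\text{for }e^{-L\ell}\le\delta\le6\cdot10^{-5}.$$
*For $e^{-L\ell}\le\delta\le0.215$ we have $r_\kappa(\ell,\delta)\le2Rt_\delta/\ell$, and this is within $R/\ell$ of the best bound depending on $R$ alone.*

**Proof.** We have $\Psi(16)>6\cdot10^{-5}$ and $\Psi(x_*)>0.215$. By the central limit theorem, $t_\delta$ therefore satisfies the relevant lower limit in Theorem 6 for small $\eta$. Chernoff's bound with $m_q(h)\le e^h/h$ and $h=1/\eta$ gives $B_\ell(t)\le2(e^2\eta)^\ell$ for $t\ge(1-2\eta)\ell$. So $t_\delta\le(1-\eta)\ell$ when $\eta$ is small in terms of $L$, and the upper bounds follow.

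For the lower bounds, use $B_\ell(t_\delta-\frac12)>\delta$ and a distribution on two feature vectors at distance arbitrarily close to $D$. For the last assertion take two antipodal points of the ball. ■

For fixed $\delta$, the ratio $2t_\delta/\sqrt\ell$ tends to the two-sided normal quantile. At $\delta=0.05$ our radius is asymptotically $1.96R/\sqrt\ell$, against $4.45R/\sqrt\ell$ in [12] and $3.45R/\sqrt\ell$ in [14]. For the Gaussian kernel at $\delta=10^{-5}$, the three constants are $3.12$, $6.80$ and $5.80$.

As observed in [12], the $k$th moment is the mean of the feature map $\phi^{\otimes k}$ of the kernel $\kappa^k$. Corollary 7 thus gives the optimal radius for every moment. We record the consequences for the second moment $\mathbf C$, the covariance $\boldsymbol\Sigma$ and their empirical versions.

**Corollary 8** *Under the conditions of the first part of Corollary 7, put $r=t_\delta/\ell$. With probability at least $1-2\delta$,*
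$$\|\bar\phi_S-\mathbb E\phi(\mathbf x)\|\le Dr,\qquad\|\hat{\mathbf C}-\mathbf C\|_F\le\sqrt2R^2r,\qquad\|\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_F\le(\sqrt2R^2+2RD)r.$$

**Proof.** The kernel $\kappa^2$ is nonnegative, so its feature set has diameter at most $\sqrt2R^2$. Apply Corollary 7 to $\kappa$ and $\kappa^2$. The third bound follows from the first two, because $\|\mathbf y\mathbf y'-\mathbf z\mathbf z'\|_F\le2R\|\mathbf y-\mathbf z\|$ on the ball of radius $R$. ■

## 4 Robust Minimax Classification

The classifier of [8] controls the mass of each class on the wrong side of a hyperplane through the mean and covariance of that class. Following the route of [12], we can make its guarantee valid for the empirical moments.

**Proposition 9** *On the event of Corollary 8, the following holds for all unit vectors $\mathbf a$, all $b$ and all $s>0$. If*
$$b-\mathbf a'\bar\phi_S\ge Dr+s\sqrt{\mathbf a'\hat{\boldsymbol\Sigma}\mathbf a+(\sqrt2R^2+2RD)r},$$
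*then $P\{\mathbf a'\phi(\mathbf x)>b\}\le1/(1+s^2)$.*

**Proof.** The hypothesis and Corollary 8 give $b-\mathbf a'\mathbb E\phi(\mathbf x)\ge s\sqrt{\mathbf a'\boldsymbol\Sigma\mathbf a}$. Now apply Cantelli's inequality. ■

The statement is uniform over hyperplanes, so it applies to the one chosen by the algorithm. Using it once for each class bounds the generalisation error with confidence $1-4\delta$.

## 5 Conclusions

For large samples and high confidence, averaging independent vectors of bounded diameter is exactly as unreliable in the worst case as estimating the bias of a coin. Neither the dimension nor differences between the distributions cost anything. This determines the optimal radius for each bounded kernel to within $D/(2\ell)$. For balls, the range of confidence levels over which coins are extremal has also been found.

Several points remain open. The proof is by contradiction and gives no numerical value of $\ell_0$. The best constant in Theorem 6(a) is only shown to lie between $1$ and $2$. Finally, we have not determined the exact worst case between consecutive half-integer levels, or for errors within $\eta D$ of the largest possible value $D$.
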